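\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}

\newcommand{\GG}{\mathcal{G}}
\newcommand{\Da}{\mathcal{D}_\alpha}
\newcommand{\norm}[1]{\lVert #1\rVert_1}

\title{A Short Privacy Proof for Noisy Graph Diffusion\\
with Applications in Personalized PageRanks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Graph diffusion can be made edge-level private by clipping each iterate according to
node degrees and adding Laplace noise. Wei, Chien and Li bounded the R\'enyi privacy
loss of this mechanism uniformly in the number of iterations. Their analysis combines
conditioned noise sequences, shifted R\'enyi divergences and $\infty$-Wasserstein
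distance tracking. This work proves the same bound, with the same constants, by removing
one iteration at a time from the \emph{beginning} of the run. The two states being
compared are then deterministic, so the inductive step is the ordinary composition rule
after translation by a fixed vector. No auxiliary process or Wasserstein distance is
needed. We also replace the case analysis for the effect of one edge by a single
identity. The proof is self-contained and extends to Personalized PageRank.
\end{abstract}

\section{Introduction}

Graph diffusions such as Personalized PageRank (PPR) score the nodes of a network by
repeatedly spreading mass along its edges. Publishing the scores may therefore disclose
which edges are present. Differential privacy (DP)~\cite{dwork} limits such disclosure,
and Epasto et al.~\cite{epasto} achieved it for PPR by perturbing the output.

Wei, Chien and Li~\cite{wei} proposed to perturb every iterate and release only the last.
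Their main result~\cite[Theorem~1]{wei} bounds the privacy loss uniformly in the number of
steps, an instance of privacy amplification by iteration (PABI)~\cite{feldman}. Its proof
has several layers. It conditions on a sequence of shifted noise variables, runs one
induction on shifted R\'enyi divergences, and runs another on $\infty$-Wasserstein
distances. It also needs a distortion bound, obtained by sorting the neighbors of the
changed edge into three classes and treating the ranges of the clipping function
separately.

In this work, we derive that theorem from two short lemmas. The first writes the effect of
a new edge, at each endpoint, as a nonnegative combination of two explicit vectors, from
which the distortion constant can be read off. The second is a recursion for the privacy
loss of the steps that \emph{remain} to be run. Unrolling it gives the theorem. The only
other inputs are the composition rule and the divergence of the Laplace mechanism, and
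both are proved in App.~\ref{app}.

\subsection{More Related Works}

Feldman et al.~\cite{feldman} introduced PABI and the shifted R\'enyi divergence, for
general norms and noise distributions. Altschuler and Talwar~\cite{at} obtained convergent
bounds by splitting the noise and cutting the run at an intermediate time $\tau$. The
mechanism and the bound studied here, both due to~\cite{wei}, build on these two ideas.

Several works have already dispensed with shifted divergences. Balle et al.~\cite{balle}
use couplings and transport operators. Altschuler and Chewi~\cite{ac} use a shifted
composition rule, and also reduce general initial laws to deterministic ones by convexity.
Bok, Su and Altschuler~\cite{bok} use shifted interpolation, which has since been applied
to graph neural networks~\cite{gnn}. The arguments of~\cite{ac,bok} are the simplest ones
we know for bounds of this kind. They construct a third random process between the two
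given ones, bound its distance to the first, and bound its divergence from the second.
Their shifts are random because their inductions remove the last step. By removing the
first step, we need only the case of shifted composition in which the shift is a constant,
and that case is ordinary composition. The third process and its two estimates are
replaced by one scalar recursion.

Translating Laplace noise is itself an established device. Our two choices of translation
correspond to the null and shift couplings of Barthe et al.~\cite{barthe}, and our
recursion is in the spirit of their rule for sequencing programs. On the graph side, the
view of a degree-proportional threshold as a cap on the flow through each edge comes from
Epasto et al.~\cite{epasto}. Our contribution is the shorter proof.

\section{Preliminaries}

Let $\GG$ be a simple undirected graph on $\{1,\dots,n\}$ with degrees $d_i$, and let
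$e_i$ be the standard basis vectors. The random walk matrix $P$ has as its $i$-th column
the uniform distribution on the neighbors of $i$. If $d_i=0$ we take this column to be
zero; the choice does not affect the mechanism. We write $\mathcal{L}(0,\sigma)$ for the
law on $\mathbb{R}^n$ whose coordinates are independent with density
$e^{-|z|/\sigma}/(2\sigma)$.

\medskip\noindent\textbf{Graph Diffusion.}
Fix a stochastic seed vector $s$. A graph diffusion is a sequence of maps
\[
  \phi_k(x)=(\gamma_{1,k}P+\gamma_{2,k}I)\,x+\gamma_{3,k}\,s,
  \qquad \gamma_{1,k}+\gamma_{2,k}+\gamma_{3,k}=1,
\]
whose coefficients may have either sign. Put
$\gamma=\sup_k(|\gamma_{1,k}|+|\gamma_{2,k}|)$ and $\gamma^{(1)}=\sup_k|\gamma_{1,k}|$.
As in~\cite{wei}, we assume $\gamma<1$. We also assume $\gamma>0$, since otherwise nothing
depends on the graph.

\medskip\noindent\textbf{Privacy Definition.}
Fix $\alpha>1$. For random vectors $X,Y$ with positive densities $\mu,\nu$, the R\'enyi
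divergence is $\Da(X\|Y)=\frac1{\alpha-1}\ln\int\mu^\alpha\nu^{1-\alpha}$. Every vector
whose divergence we take has an independent Laplace summand, and hence a positive density.

\begin{definition}[Edge-level RDP~\cite{mironov,wei}]
Two graphs are adjacent if one is obtained from the other by adding an edge. An algorithm
$\mathcal{A}$ is edge-level $(\alpha,\epsilon)$-RDP if
$\Da(\mathcal{A}(\GG)\|\mathcal{A}(\GG'))\le\epsilon$ for all adjacent $\GG,\GG'$.
The personalized version, for a seed $s=e_i$, requires this only when the added edge does
not contain $i$.
\end{definition}

\section{Methodology}

\subsection{Preliminaries: Composition and the Laplace Mechanism}

We use two standard facts about RDP~\cite{mironov}.

\begin{proposition}[Composition]\label{prop.comp}
Let $Z,Z'$ have positive densities. Let $M,M'$ be randomized maps that use fresh
randomness and have positive output densities. Then
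\[
  \Da\bigl(M(Z)\,\|\,M'(Z')\bigr)\le \Da(Z\|Z')+\sup_z\Da\bigl(M(z)\,\|\,M'(z)\bigr).
\]
\end{proposition}

\begin{proposition}[Laplace Mechanism]\label{prop.lap}
Let $\zeta$ be an $\mathcal{L}(0,\sigma)$ vector or a sum of two independent ones. If
$\norm{x-x'}\le r$, then $\Da(x+\zeta\,\|\,x'+\zeta)\le g(r)\le r/\sigma$, where
\[
  g(r)=g_\alpha(\sigma,r)=\frac1{\alpha-1}\ln\Bigl(
  \frac{\alpha}{2\alpha-1}e^{(\alpha-1)r/\sigma}
  +\frac{\alpha-1}{2\alpha-1}e^{-\alpha r/\sigma}\Bigr).
\]
\end{proposition}

\subsection{Private Graph Diffusions}

Given $\eta>0$, let $f$ clip the $i$-th coordinate of a vector to $[-\eta d_i,\eta d_i]$,
and put $T_k=\phi_k\circ f$. The \textbf{\emph{noisy graph diffusion}} of~\cite{wei}
starts at $s_0=s$, computes
\begin{equation}\label{eq.alg}
  s_k=T_k(s_{k-1})+\xi_k^{(1)}+\xi_k^{(2)},\qquad k=1,\dots,K,
\end{equation}
with independent $\xi_k^{(j)}\sim\mathcal{L}(0,\sigma)$, and releases $s_K$.

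\begin{theorem}[Privacy of Noisy Graph Diffusions~\cite{wei}]\label{thm.main}
Let $\rho=\max(4\gamma^{(1)},2\gamma)\,\eta$. The mechanism in Eq.~\eqref{eq.alg} is
edge-level $(\alpha,\epsilon_K)$-RDP, where
\begin{equation}\label{eq.main}
  \epsilon_K=\min_{\tau\in\{0,\dots,K-1\}}\Bigl[(K-\tau)\,g(\rho)
  +g\Bigl(\frac{\rho(1-\gamma^\tau)}{1-\gamma}\,\gamma^{K-\tau}\Bigr)\Bigr].
\end{equation}
Further, put $L=\ln\frac1\gamma$ and $A=\bigl(\frac1\rho+\frac1{1-\gamma}\bigr)L$. The
choice $\tau=\lceil K-(\ln A)/L\rceil$, moved to the nearest point of $\{0,\dots,K-1\}$ if
necessary, gives for every $K$
\begin{equation}\label{eq.conv}
  \epsilon_K\le B+\frac\rho\sigma\lesssim B,
  \qquad\text{where } B=\frac{\rho}{\sigma L}\,(\ln A+1).
\end{equation}
\end{theorem}

In~\cite{wei}, the second claim reads $\epsilon_K\lesssim B$ with an unspecified constant.
The term $\rho/\sigma$ in Eq.~\eqref{eq.conv} is the cost of rounding $\tau$. We make the
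constant explicit after the proof.

\subsection{Proof of Theorem~\ref{thm.main}}

\textbf{Proof Idea.}
One step shrinks the distance between two states by a factor $\gamma$, and the changed edge
adds at most $\rho$ to it (Step~1). We may either carry this extra distance forward at no
privacy cost, or pay $g(\rho)$ to cancel it (Step~2). We carry it for $\tau$ steps and pay
from then on, and the last noise vector hides the distance that is left (Step~3). The
choice of $\tau$ is arithmetic (Step~4).

Fix adjacent graphs $\GG,\GG'$, in either order. Primes mark objects defined on $\GG'$.

\medskip\noindent\textbf{Step 1: Bounding the Effect of One Edge.}

\begin{lemma}[Contraction and Distortion]\label{lm.edge}
For all $k,x,y$,
\[
  \norm{T_k(x)-T_k(y)}\le\gamma\norm{x-y}
  \qquad\text{and}\qquad
  \norm{T_k(x)-T'_k(x)}\le\rho .
\]
\end{lemma}

\begin{proof}
Dropping $k$ from the coefficients, we have
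\begin{equation}\label{eq.sum}
  T_k(x)=\gamma_3s+\sum_i [f(x)]_i\,(\gamma_1Pe_i+\gamma_2e_i).
\end{equation}
Clipping is $1$-Lipschitz in each coordinate and $\norm{Pe_i}\le1$, which gives the first
bound.

The second bound is symmetric in the two graphs, so let $\GG$ be $\GG'$ plus the edge
$\{u,v\}$. Only the summands $i=u,v$ in Eq.~\eqref{eq.sum} change, and it suffices to show
that the one for $u$ changes by at most $\rho/2$. It is odd in $x_u$ on both graphs, so
assume $x_u\ge0$. Let $d=d'_u$, and write the clipped values on $\GG'$ and $\GG$ as
\[
  b=\min(x_u,d\eta),\qquad (d+1)t=\min(x_u,(d+1)\eta).
\]
Then $t\le\eta$ and $dt\le b\le(d+1)t$. Thus $p=b-dt$ and $q=(d+1)t-b$ are nonnegative,
with $p+q=t$. (The flow $t$ on the new edge consists of mass $p$ diverted from the old
edges and mass $q$ admitted by the higher threshold.) Since $(d+1)Pe_u=dP'e_u+e_v$, the
summand changes by
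\[
  \gamma_1\bigl(dt\,P'e_u+te_v-b\,P'e_u\bigr)+\gamma_2qe_u
  \;=\;p\,\gamma_1(e_v-P'e_u)+q\,(\gamma_1e_v+\gamma_2e_u).
\]
This has norm at most $2\gamma^{(1)}p+\gamma q\le\max(2\gamma^{(1)},\gamma)\,\eta=\rho/2$.
\end{proof}

\noindent\textbf{Step 2: Removing the First Remaining Iteration.}
Put $\zeta_k=\xi_k^{(1)}+\xi_k^{(2)}$ for $k<K$, and $\zeta_K=\xi_K^{(1)}$. Define the
randomized maps that finish the run by
\[
  M_K(x)=x+\xi_K^{(2)},\qquad M_{k-1}(x)=M_k\bigl(T_k(x)+\zeta_k\bigr).
\]
The released vector is $M_0(s)$, and the randomness of $M_k$ is independent of $\zeta_k$.
Let
\[
  E_k(r)=\sup_{\norm{x-x'}\le r}\Da\bigl(M_k(x)\,\|\,M'_k(x')\bigr),
\]
where $x,x'$ range over deterministic vectors. This is nondecreasing in $r$, and
$E_K(r)\le g(r)$ by Proposition~\ref{prop.lap}.

\begin{lemma}[Carry or Pay]\label{lm.rec}
For $1\le k\le K$ and $r\ge0$,
\[
  E_{k-1}(r)\le\min\bigl\{\,\underbrace{E_k(\gamma r+\rho)}_{\text{Carry}},\;
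  \underbrace{g(\rho)+E_k(\gamma r)}_{\text{Pay}}\,\bigr\}.
\]
\end{lemma}

\begin{proof}
Fix $x,x'$ with $\norm{x-x'}\le r$, and a vector $h$. Let $Z=T_k(x)-h+\zeta_k$ and
$Z'=T'_k(x')+\zeta_k$, so that $M_{k-1}(x)=M_k(Z+h)$ and $M'_{k-1}(x')=M'_k(Z')$.
Proposition~\ref{prop.comp}, applied to the maps $z\mapsto M_k(z+h)$ and $M'_k$, gives
\begin{equation}\label{eq.step}
  \Da\bigl(M_{k-1}(x)\,\|\,M'_{k-1}(x')\bigr)\le\Da(Z\|Z')+E_k(\norm{h}).
\end{equation}
We choose $h$ in two ways and use Lemma~\ref{lm.edge}.
\begin{itemize}
\item If $h=T_k(x)-T'_k(x')$, then $\norm{h}\le\gamma r+\rho$ and $Z=Z'$.
\item If $h=T_k(x)-T_k(x')$, then $\norm{h}\le\gamma r$ and $Z=T_k(x')+\zeta_k$, so
$\Da(Z\|Z')\le g(\rho)$ by Proposition~\ref{prop.lap}.\qedhere
\end{itemize}
\end{proof}

\noindent\textbf{Step 3: Unrolling the Recursion.}
Carrying $\tau$ times takes the distance from $0$ to
$w=\rho(1-\gamma^\tau)/(1-\gamma)$. Paying in the other $K-\tau$ steps, we obtain
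\[
  \Da(s_K\|s'_K)\le E_0(0)\le E_\tau(w)\le(K-\tau)\,g(\rho)+E_K(\gamma^{K-\tau}w).
\]
Since $E_K\le g$, this proves the guarantee in Eq.~\eqref{eq.main}.

\medskip\noindent\textbf{Step 4: Choosing $\boldsymbol{\tau}$.}
As $g(r)\le r/\sigma$, the bracket in Eq.~\eqref{eq.main} is at most
$\frac\rho\sigma H(K-\tau)$, where $H(m)=m+\gamma^m/(1-\gamma)$. Note that
$H(m+1)-H(m)=1-\gamma^m\ge0$ for $m\ge0$. Since $A>L/(1-\gamma)\ge1$, the integer
$N=\lceil(\ln A)/L\rceil$ is at least $1$, so the stated $\tau$ satisfies $K-\tau\le N$.
Using $\gamma^N\le1/A\le(1-\gamma)/L$, we get
\[
  \epsilon_K\le\frac\rho\sigma H(N)
  \le\frac\rho\sigma\Bigl(\frac{\ln A}{L}+1+\frac1L\Bigr)=B+\frac\rho\sigma .
\]
Finally, $\rho/\sigma=BL/(\ln A+1)\le BL$. This proves Eq.~\eqref{eq.conv}.\qed

\medskip\noindent\textbf{Note on the Implied Constant.}
The constant in Eq.~\eqref{eq.conv} is always at most $1+\ln(1/\gamma)$, and so at most $2$
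when $\gamma\ge1/e$. It is also at most $2$ for every $\gamma$ when $\eta\le1/2$: in that
case $\rho\le2\gamma$, so $L>1$ implies $A\ge1/(2\gamma)$ and $\ln A+1\ge L$. (The
experiments in~\cite{wei} use $\eta\le10^{-4}$.) No choice of $\tau$ gives an absolute
constant for all parameters. Indeed, if $\gamma\to0$ with $\rho,\sigma,\alpha$ fixed, then
$B\to0$, while every bracket in Eq.~\eqref{eq.main} is at least $g(\rho)>0$.

\subsection{Personalized Graph Diffusions with Application in PPR}

In the personalized mechanism of~\cite{wei}, the seed is $s=e_i$ and the clipping level at
node $i$ may be replaced by any fixed positive number. The first step is then free.

\begin{corollary}[Personalized Privacy]\label{cor}
The personalized mechanism is personalized edge-level $(\alpha,\epsilon_{K-1})$-RDP, with
$\epsilon_{K-1}$ given by Eq.~\eqref{eq.main} and $\epsilon_0=0$.
\end{corollary}

\begin{proof}
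The changed edge $\{u,v\}$ avoids $i$, so the $i$-th summand in Eq.~\eqref{eq.sum} is the
same on both graphs, and both lemmas hold unchanged. The summands for $u$ and $v$ vanish at
$x=s$, so $T_1(s)=T'_1(s)$. Eq.~\eqref{eq.step} with $k=1$, $x=x'=s$ and $h=0$ bounds the
privacy loss by $E_1(0)$. This is zero if $K=1$. Otherwise, apply Step~3 to the remaining
$K-1$ iterations.
\end{proof}

Corollary~\ref{cor} expresses the saving of one step described around
\cite[Theorem~4]{wei}. We state it in this form because the formula displayed there, read
literally, vanishes at $\tau=0$ for every $K$.

\medskip\noindent\textbf{PPR Application.}
PPR with the lazy random walk and teleport probability $1-\beta\in(0,1)$ has
$\gamma_{1,k}=\gamma_{2,k}=\beta/2$. Theorem~\ref{thm.main} and Corollary~\ref{cor}
therefore apply with $\gamma=\beta$ and $\rho=2\beta\eta$.

\section{Conclusion}

The privacy guarantee of Wei, Chien and Li follows from one identity for the effect of an
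edge and one recursion for the remaining privacy loss. The parameter $\tau$ in their bound
is the time at which the recursion switches from carrying the distortion to paying for it.

\medskip\noindent\textbf{Limitations.}
We analyze the mechanism of Eq.~\eqref{eq.alg}, for which their theorem is stated. We do
not treat the additional projection used in the experiments of~\cite{wei}, and we make no
claim that Eq.~\eqref{eq.main} is optimal.

\appendix
\section{Proof of Propositions}\label{app}

Both arguments are standard and are included for completeness.

\subsection{Proof of Proposition~\ref{prop.comp}}

Let $\mu,\nu$ be the densities of $Z,Z'$, and let $m(\cdot|z),m'(\cdot|z)$ be those of
$M(z),M'(z)$. For positive integrable functions $a,b$, H\"older's inequality gives
$(\int a)^\alpha(\int b)^{1-\alpha}\le\int a^\alpha b^{1-\alpha}$. Apply this to
$a(z)=\mu(z)m(y|z)$ and $b(z)=\nu(z)m'(y|z)$, and integrate over $y$:
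\[
  e^{(\alpha-1)\Da(M(Z)\|M'(Z'))}
  \le\int\mu(z)^\alpha\nu(z)^{1-\alpha}\,e^{(\alpha-1)\Da(M(z)\|M'(z))}\,dz .
\]
Bound the last factor by its supremum and take logarithms.\qed

\subsection{Proof of Proposition~\ref{prop.lap}}

By Proposition~\ref{prop.comp} with $M=M'$, a second noise vector cannot increase the
divergence, so let $\zeta\sim\mathcal{L}(0,\sigma)$. For $c\ge0$, splitting the line at $0$
and $c$ gives
\[
  \frac12\int_{\mathbb{R}}e^{-\alpha|z-c|+(\alpha-1)|z|}\,dz
  =\frac{e^{-\alpha c}}2+\frac{e^{(\alpha-1)c}-e^{-\alpha c}}{2(2\alpha-1)}
  +\frac{e^{(\alpha-1)c}}2=e^{(\alpha-1)g(\sigma c)} .
\]
The coordinates of $\zeta$ are independent and symmetric, so
$\Da(x+\zeta\|x'+\zeta)=\sum_ig(|x_i-x'_i|)$. The function $g$ is nonnegative, being a
divergence, and convex, being a log-sum-exp of affine functions. Also $g(0)=0$, which
settles $r=0$. For $r>0$ it follows that
\[
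  \sum_ig(|x_i-x'_i|)\le\sum_i\frac{|x_i-x'_i|}{r}\,g(r)\le g(r).
\]
Finally, the two weights in the definition of $g$ sum to one, and both exponents are at
most $(\alpha-1)r/\sigma$. Hence $g(r)\le r/\sigma$.\qed

\end{document}
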